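# Tight Stability Bounds for Monotone Target Shaping under Linear Value Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Under linear value decomposition (LVD), a greedy joint action that reproduces itself after refitting is a self-transition node (STN). Inferior target shaping (Wan et al., 2022) aims to make the optimal node the only STN, but its guarantee assumes that a single joint action is superior to the greedy one. We determine how far any monotone, sample-wise shaping of bounded targets can go when up to $k$ actions are superior. The setting is a one-step game with $n$ agents, independent $\epsilon$-greedy exploration and the unweighted squared loss. Stability is measured by the utility margin at the optimal node.

For fixed $\epsilon$ and a fixed number of actions, the best margin is $\exp(-\Theta(n\min\{\ln(k+1),n\}))$. Handling all games therefore forces a margin of $\exp(-\Theta(n^2))$, and we give a globally convergent rule of this order. For two actions or uniform exploration, we use Kneser hypergraphs to find the exact leading constant when $k\to\infty$ and $\ln k=o(n)$. Tuning $\epsilon$ with $n$ raises the margin for all games only to $n^{-(1/2+o(1))n}$.

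## 1. Introduction

Value decomposition trains one utility function per agent from a shared reward. Its linear form (Sunehag et al., 2017) scales well, but it can settle on a poor joint action. Existing remedies either enlarge the class of joint Q value functions or bias the regression toward good actions. Appendix A reviews both kinds.

Wan et al. (2022) study the second kind through a transition diagram of greedy actions. Their inferior target shaping (ITS) gives every action worse than the greedy one a common target just below the greedy value. This makes the optimal node an STN. They show that enough exploration also destabilizes a node with *one* superior action. Their Appendix H.1 notes that the condition can fail with several superior actions, and their algorithm replays one superior trajectory at a time.

This leaves open whether a better target could handle several superior actions. We show that it can, and we determine the cost. The cost is paid in the *margin*, the amount by which each agent prefers its own action at the optimal node when targets lie in $[0,1]$. A utility error larger than the margin can dislodge the optimal node.

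Our results concern one-step games, independent $\epsilon$-greedy exploration and the exact unweighted LVD fit. We allow every rule that computes a target from the sampled action, the greedy action and their values, provided that a higher reward never lowers the sample's target. The contributions are as follows.

1. We determine the logarithm of the best margin up to absolute constants, for all $\epsilon$ and all numbers of agents, actions and superior actions (Theorem 1). With one superior action, the rescaled ITS target is optimal. With no limit on their number, and with $\epsilon$ and the action set fixed, the exponent grows from $\Theta(n)$ to $\Theta(n^2)$.
2. For $k\to\infty$ with $\ln k=o(n)$, we find the leading constant for two actions or uniform exploration (Theorem 2). In this range more exploration never improves the constant, and for two actions it worsens it in discrete steps. We also find an asymptotically best exploration rate (Corollary 1).
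3. We construct *layered target shaping*, which attains these bounds. For fixed $\epsilon$ and action set, global convergence costs no more in order than uniqueness of the STN. Improvement at every transition costs a doubly exponentially small margin (Theorem 3).

## 2. Preliminaries

### 2.1 Matrix Games and LVD

There are $n\ge2$ agents, each with $m\ge2$ actions. A game is a true Q value function $\mathcal Q:\{0,\dots,m-1\}^n\to[0,1]$ with a unique maximizer. Let $g$ be the greedy joint action. An action $u$ is *superior* if $\mathcal Q(u)>\mathcal Q(g)$. Every other $u\ne g$ is *inferior*. Agent $i$ *deviates* in $u$ if $u_i\ne g_i$.

For $\epsilon\in(0,1]$, put
$$\rho=\frac\epsilon m,\qquad p=(m-1)\rho,\qquad q=1-p,\qquad d=pn,\qquad \ell=\ln\frac1\rho .$$
Under the exploration distribution $\pi$, each agent independently plays $g_i$ with probability $q$ and each other action with probability $\rho$. Thus $d$ is the expected number of deviations, and $\rho\le1/m\le q$. As in Wan et al., $\eta_1=\rho^{n-1}$ and $\eta_2=q^{n-1}$.

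Given targets $y$, LVD minimizes $\mathbb E_\pi(\sum_i\mathcal U^i(u_i)-y(u))^2$. Centered functions of different agents are orthogonal under $\pi$. Hence $\mathcal U^i(a)$ equals $\mathbb E_\pi[y\mid u_i=a]$ up to a constant (Wang et al., 2021, Theorem 1). For $a\ne g_i$, the utility gap is
$$\Delta_{i,a}:=\mathcal U^i(a)-\mathcal U^i(g_i)=\sum_u\pi(u)y(u)\left(\frac{\mathbf 1[u_i=a]}{\rho}-\frac{\mathbf 1[u_i=g_i]}{q}\right).\tag{1}$$
In the transition diagram, each agent moves to a maximizer of its utility. The node $g$ is an *STN* if all its gaps are negative.

### 2.2 Shaping Rules and the Stability Margin

**Definition 1 (Shaping rule).** A shaping rule assigns targets
$$y(u)=Y(g,u,\mathcal Q(g),\mathcal Q(u))\in[0,1].$$
It is *monotone* if $Y$ is non-decreasing in its last argument whenever $u\ne g$.

The function $Y$ may be discontinuous, may treat every agent and action differently, and may depend on $n,m,\epsilon$ and $k$. ITS assigns $(1-\alpha)\mathcal Q(g)$ to inferior actions and keeps the other values, so it is monotone for $\alpha\in(0,1]$. Here we replace the fitted greedy value by the true one, as Wan et al. do when deriving their thresholds (their Appendix E.2).

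**Definition 2 (Consistency and margin).** A rule is *$k$-consistent* if, in every game, the optimal node is an STN and no node with between $1$ and $k$ superior actions is an STN. Its *margin* is the infimum, over games, of $\min_{i,a}(-\Delta_{i,a})$ at the optimal node. We write $\gamma_k$ for the supremum of the margins of monotone $k$-consistent rules.

For $k=m^n$, consistency means that the optimal node is the unique STN in every game. We write $\gamma_{\rm all}$ for this case.

## 3. Investigation of the Stability Margin

In the rest of the paper, we relabel each agent's actions so that the greedy action under discussion is $0$.

### 3.1 One Superior Action

With one superior action, the ITS target takes three values. After affine rescaling they are $0$ on inferior actions, some $\alpha'$ on the greedy action, and $1$ on the superior action. The threshold in Eq. 9 of Wan et al. then corresponds to $\alpha'<\eta_1/\eta_2$. No monotone rule does better.

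**Proposition 1.** $\gamma_1=\eta_1$. The three-valued rule approaches this margin as $\alpha'\uparrow\eta_1/\eta_2$.

Several superior actions can cancel each other. Take $n=3$, $m=2$ and $\epsilon=1$, with the following payoffs.

| $u$ | $000$ | $100$ | $010$ | $001$ | others |
|---|---|---|---|---|---|
| $\mathcal Q(u)$ | $0.5$ | $0.8$ | $0.9$ | $1$ | $0$ |

Any agent can improve on $000$ alone. Yet under ITS the largest gap at $000$ is $-(0.2+\alpha)/4$, so this node is an STN for every $\alpha$. Each superior action supports the greedy choices of the two agents that do not deviate in it.

### 3.2 A Necessary Condition for Multiple Superior Actions

Let $\Omega=\{1,\dots,n\}\times\{1,\dots,m-1\}$ be the set of agent–action *pairs*. Identify $u$ with its set of deviations $D(u)=\{(i,u_i):u_i\ne0\}$. For a set $S$ of actions and a pair $\omega$, let $S_\omega=\{u\in S:\omega\in D(u)\}$. For a function $\nu$ on actions, $\nu(S)$ denotes its sum over $S$.

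A nonempty set $S$ of nonzero actions is *balanced* if
$$\nu(S_\omega)\le\rho\,\nu(S)\qquad\text{for all }\omega\in\Omega.\tag{2}$$
In a balanced set, no deviation is more frequent than it is under exploration. A *$(k,\Lambda)$-weighting* is a function $\nu$ from the nonzero actions to $[e^{-\Lambda},1]$ that has no balanced set of size at most $k$.

**Lemma 1.** If a monotone $k$-consistent rule has margin $\gamma>0$, then $\gamma\le\eta_1$ and a $(k,\ln(1/\gamma))$-weighting exists.

Proposition 1 and Lemma 1 are proved in Appendix B. The proof uses only games in which the greedy value is separated from every other value by at least $1/4$. The difficulty therefore does not come from deciding which actions are superior.

### 3.3 Lower Bounds for Weightings

Put
$$L=\min\{\ln k,\ d\ell\}.$$
The next lemma says that a weighting must spread over order $d$ scales, each of logarithmic width of order $L$.

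**Lemma 2.** There is an absolute constant $C_0$ such that, if $dL\ge C_0n\ell$, every $(k,\Lambda)$-weighting has $\Lambda\ge dL/20000$.

A topological argument gives a sharper constant when $k$ is subexponential.

**Lemma 3.** Fix $m$ and $\epsilon$, and let $n,k\to\infty$ with $\ln k=o(n)$. Every $(k,\Lambda)$-weighting has
$$\Lambda\ge\left(\frac{m-1}{\lceil m/\epsilon\rceil-1}-o(1)\right)n\ln k .$$

The proofs are in Appendices C and D.

## 4. Layered Target Shaping

### 4.1 The Layered Target

To prevent cancellation, we sort the actions into classes and let one class outweigh all earlier ones. Partition the nonzero actions into nonempty classes $F_1,\dots,F_J$. Choose $\delta\in(0,1]$ and put $k_j=\min\{k,|F_j|\}$. Define
$$M_0=\mu_0,\qquad \mu_j=\frac{2M_{j-1}}\delta,\qquad M_j=M_{j-1}+k_j\mu_j,$$
with $\mu_0$ chosen so that $M_J=\rho^n$. The layered target is
$$y(u)=\begin{cases}\mu_0/\pi(0)&u=0,\\ \mu_j/\pi(u)&u\in F_j\text{ and }u\text{ is superior},\\ 0&u\text{ is inferior}.\end{cases}$$
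Since $\pi(u)\ge\rho^n$, this is a monotone rule with values in $[0,1]$. Every gap at the optimal node equals $-\mu_0/q$. So the margin is at least $\mu_0$, where
$$\ln\frac1{\mu_0}=n\ell+\sum_{j=1}^J\ln\Big(1+\frac{2k_j}\delta\Big).\tag{3}$$

For a nonempty set $I$ of agents, let $f_I(u)$ be the fraction of them that deviate in $u$.

**Lemma 4.** Suppose that for each class $F_j$ there is a set $I$ with $f_I(u)\ge(1+\delta)p$ for all $u\in F_j$. Then the layered rule is $k$-consistent.

### 4.2 Trade-off between Optimality and Stability

Suitable classes match the lower bounds of Section 3.

**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $n,m\ge2$, $\epsilon\in(0,1]$ and $k\ge1$,
$$\max\{(n-1)\ell,\ c\,dL\}\ \le\ \ln\frac1{\gamma_k}\ \le\ n\ell+C(n\ln m+dL).$$
Hence $\ln(1/\gamma_k)=\Theta(n\ell+dL)$ with absolute constants. For fixed $m$ and $\epsilon$,
$$\gamma_k=e^{-\Theta(n\min\{\ln(k+1),\,n\})}\qquad\text{and}\qquad\gamma_{\rm all}=e^{-\Theta(n^2)}.$$

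**Theorem 2.** Fix $m$ and $\epsilon$, and let $n,k\to\infty$ with $\ln k=o(n)$. Then
$$\frac{m-1}{\lceil m/\epsilon\rceil-1}-o(1)\ \le\ \frac{\ln(1/\gamma_k)}{n\ln k}\ \le\ \frac1{\lceil1/p\rceil-1}+o(1).$$
Both constants lie in $[p,2p]$, and they coincide if $m=2$ or $\epsilon=1$.

In the range of Theorem 2, uniform exploration gives $\gamma_k=k^{-(1+o(1))n}$. For two actions the constant is a step function of $\epsilon$. It is $1$ at $\epsilon=1$, $1/2$ on $[2/3,1)$, $1/3$ on $[1/2,2/3)$, and so on.

Exploration thus has two opposing effects. It makes distant actions more visible, which reduces the term $n\ell$. It also makes cancellation easier, which is the source of the term $dL$. For $k=1$ the best choice is $\epsilon=1$, but for growing $k$ it tends to zero.

**Corollary 1.** Fix $m$, let $n,k\to\infty$, and put $z=\min\{\ln k,\sqrt n\}$. Then
$$\sup_\epsilon\gamma_k=z^{-(1+o(1))n},$$
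and $\epsilon=1/(z\ln z)$ attains this rate. In particular, $\sup_\epsilon\gamma_{\rm all}=n^{-(1/2+o(1))n}$.

Lemma 4 and these three results are proved in Appendix E.

### 4.3 Convergence and Strict Improvement

Uniqueness of the STN says nothing about cycles in the diagram. We therefore consider two stronger requirements: convergence from every node, and improvement at every transition. The second follows the strict improvement condition of Tao et al. (2026).

Call a rule *$\gamma$-improving*, for $\gamma>0$, if the following hold at every node of every game. Each agent's best utility exceeds its other utilities by at least $\gamma$. The next node is superior to the current one, unless the current one is optimal, in which case it is unchanged.

**Theorem 3.** Let $n,m\ge2$ and $\epsilon\in(0,1]$.

(a) There is a monotone rule with margin at least $\exp(-\frac{n(n+1)}2\ln m-3n\ell)$ under which, in every game, every path of the diagram reaches the optimal node. For fixed $m$ and $\epsilon$, the order $n^2$ of the exponent is optimal among monotone rules.

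(b) Every $\gamma$-improving rule, monotone or not, satisfies
$$\ln\frac1\gamma\ge\frac{(m^n-1)\ln2}{n(m-1)}-\ln5 .$$
Some monotone rule is $\gamma$-improving with $\ln(1/\gamma)\le4m^n\ell$.

The proof is in Appendix F.

## 5. Conclusion

The rescaled ITS target is optimal for one superior action. For LVD with independent exploration and an unweighted loss, monotone shaping extends to all games only with a superexponentially small margin, whatever the exploration rate. This supports the decision of Wan et al. to select a single superior sample rather than rely on targets alone (Appendix G).

The leading constant remains open when the two sides of Theorem 2 differ, and when $\ln k$ is of order $n$. We make no claim about reweighted losses, correlated exploration or nonlinear mixing networks.

## References

Alon, N., Frankl, P., and Lovász, L. The chromatic number of Kneser hypergraphs. *Trans. Amer. Math. Soc.*, 298:359–370, 1986.

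Alweiss, R., Lovett, S., Wu, K., and Zhang, J. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194:795–815, 2021.

Beigel, R. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

Farahmand, A. Action-gap phenomenon in reinforcement learning. In *NeurIPS*, 2011.

Harris, T. E. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

Hu, T., Cui, Y., Tang, R., Luo, B., and Li, K. Beyond monotonicity: Revisiting factorization principles in multi-agent Q-learning. arXiv:2511.09792, 2025.

Huang, C., et al. Potentially optimal joint actions recognition for cooperative multi-agent reinforcement learning. arXiv:2405.08036, 2024.

Kleitman, D. J. Families of non-disjoint subsets. *J. Combinatorial Theory*, 1:153–155, 1966.

Rashid, T., Farquhar, G., Peng, B., and Whiteson, S. Weighted QMIX: Expanding monotonic value function factorisation for deep multi-agent reinforcement learning. arXiv:2006.10800, 2020.

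Son, K., Kim, D., Kang, W. J., Hostallero, D. E., and Yi, Y. QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. In *ICML*, 2019.

Sunehag, P., et al. Value-decomposition networks for cooperative multi-agent learning. arXiv:1706.05296, 2017.

Tao, L., Wang, Y., Jing, H., Fu, J., Kang, M., Chen, S., and Zheng, N. Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297, 2026.

Wan, L., Liu, Z., Chen, X., Lan, X., and Zheng, N. Greedy-based value representation for optimal coordination in multi-agent reinforcement learning. In *ICML*, 2022. arXiv:2211.12075.

Wang, J., Ren, Z., Liu, T., Yu, Y., and Zhang, C. QPLEX: Duplex dueling multi-agent Q-learning. arXiv:2008.01062, 2020.

Wang, J., Ren, Z., Han, B., Ye, J., and Zhang, C. Towards understanding cooperative multi-agent Q-learning with value factorization. In *NeurIPS*, 2021. arXiv:2006.00587.

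## A. Related Work

### A.1 Value Decomposition Methods

QTRAN (Son et al., 2019), QPLEX (Wang et al., 2020) and the non-monotonic mixers of Hu et al. (2025) enlarge the function class. Weighted QMIX (Rashid et al., 2020) and the method of Huang et al. (2024) reweight the loss. Wang et al. (2021) derive the LVD fit under independent exploration, which is our starting point.

The closest works are Wan et al. (2022) and Tao et al. (2026). The former give a sufficient condition for one rule and one superior action, together with failure cases for several. The latter show that several existing methods fail to make the optimum their unique strongly stable point. They propose a clipped target and analyze it for an idealized QMIX under centralized exploration. Both works study particular rules. We know of no earlier margin bound that holds for all monotone rules.

The table gives the best margins in our setting, for fixed $m$ and $\epsilon$.

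| Requirement | Best margin | Source |
|---|---|---|
| One superior action | $(\epsilon/m)^{n-1}$ | rule of Wan et al., optimal by Proposition 1 |
| Up to $k$ superior actions, $2\le k\le m^n$ | $e^{-\Theta(n\ln k)}$ | Theorem 1 |
| Unique STN in every game | $e^{-\Theta(n^2)}$ | Theorem 1 |
| Convergence in every game | $e^{-\Theta(n^2)}$ | Theorem 3(a) |
| Improvement, with a margin at every node | $\exp(-m^{(1+o(1))n})$ | Theorem 3(b) |

### A.2 Proof Techniques

The margin is a per-agent version of the action gap (Farahmand, 2011). Geometrically growing weights are the standard way to encode a decision list by a threshold (see Beigel, 1994).

Appendix C follows Kleitman (1966) in using a correlation inequality to show that a few families cannot cover most sets. It finds disjoint sets by random coloring, as in work on sunflowers (Alweiss et al., 2021). Appendix D uses the theorem of Alon, Frankl and Lovász (1986) and Dirichlet's approximation argument. Theorem 3(b) uses the pigeonhole argument behind Siegel's lemma.

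## B. From Shaping Rules to Weightings

**Proof of Lemma 1.** Fix distinct numbers $v_u\in[3/4,1]$ for the nonzero actions $u$. For a set $S$ of nonzero actions, let $G_S$ be the game that pays $1/2$ at $0$, pays $v_u$ at each $u\in S$, and pays $0$ elsewhere. It has a unique optimum, and $S$ is the set of actions superior to $0$. Define
$$\nu(u)=\frac{\pi(u)}\rho\Big[Y(0,u,\tfrac12,v_u)-Y(0,u,\tfrac12,0)\Big].$$
Monotonicity gives $0\le\nu(u)\le\pi(u)/\rho\le1$. By Eq. 1, the gaps at node $0$ in $G_S$ are
$$\Delta^S_{i,a}=\Delta^\emptyset_{i,a}+\nu(S_{(i,a)})-\frac\rho q\,\nu(\{u\in S:u_i=0\}).\tag{4}$$

Node $0$ is optimal in $G_\emptyset$, so $\Delta^\emptyset_{i,a}\le-\gamma$. It is not an STN in $G_{\{u\}}$, so Eq. 4 gives $\nu(u)\ge\gamma$. Choosing $u$ in which every agent deviates yields $\gamma\le\eta_1$.

If $S$ is balanced, then for each $i$,
$$\nu(\{u\in S:u_i=0\})\ge(1-(m-1)\rho)\,\nu(S)=q\,\nu(S).$$
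Eq. 4 then gives $\Delta^S_{i,a}\le\Delta^\emptyset_{i,a}<0$ for every pair, so $0$ is a non-optimal STN. Consistency forces $|S|>k$. ∎

**Proof of Proposition 1.** Lemma 1 gives $\gamma_1\le\eta_1$. The three-valued rule has margin $\alpha'\eta_2$. If $u$ is the only superior action and $u_i\ne0$, then
$$\Delta_{i,u_i}=\pi(u)/\rho-\alpha'\eta_2\ge\eta_1-\alpha'\eta_2 .$$
So the rule is $1$-consistent for $0<\alpha'<\eta_1/\eta_2$. ∎

## C. Proof of Lemma 2

### C.1 Setup

Since $d\le n$ and $L\le d\ell$, the hypothesis implies
$$L\ge C_0\ell,\qquad d^2\ge C_0n,\qquad d\ge C_0 .$$
We take $C_0$ large enough for the numerical inequalities below.

Put $h=L/100$ and $J=\lfloor\Lambda/h\rfloor+1$. Partition the nonzero actions into windows
$$W_j=\{u:\ \tau_je^{-h}<\nu(u)\le\tau_j\},\qquad\tau_j=e^{-(j-1)h},\qquad1\le j\le J.$$
It suffices to prove $J\ge d/100$, because then $\Lambda\ge(J-1)h\ge dL/20000$. Suppose instead that $J<d/100$.

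Let $R=\lceil2/\rho\rceil$ and $\sigma=1/(2R)$. Then $R\le2.5/\rho$ and $\rho/5\le\sigma\le\rho/4$. Let $Z\subseteq\Omega$ include each pair independently with probability $\sigma$. We say that a set of pairs *contains* $u$ if it contains $D(u)$.

Let $s(Z)$ be the number of agents that have a pair in $Z$. It is binomial with mean at least $n(1-e^{-p/5})\ge d/6$. The Chernoff bound gives
$$\Pr[s(Z)<d/12]\le e^{-d/48}.\tag{5}$$

In each of two cases, we construct families $\mathcal D_1,\dots,\mathcal D_J$ that are closed under taking subsets and satisfy $\Pr[Z\in\mathcal D_j]\ge1/2$. Harris's inequality (Harris, 1960) states that, under a product measure, the probability of an intersection of such families is at least the product of their probabilities. Therefore
$$\Pr\Big[Z\in\bigcap_j\mathcal D_j\Big]\ge2^{-J}\ge e^{-d/144}.\tag{6}$$

### C.2 The Case $L\le d$

Let $t=\lceil e^h\rceil$. Let $\mathcal D_j$ consist of the sets that contain fewer than $t$ members of $W_j$.

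Suppose that $\Pr[Z\in\mathcal D_j]<1/2$. Color the pairs independently and uniformly with $2R$ colors. Each color class is distributed as $Z$, so some coloring has $R$ classes outside $\mathcal D_j$.

From each of these classes, select members of $W_j$ until their total weight first reaches $\tau_j$. This takes at most $t$ members and gives a total in $[\tau_j,2\tau_j)$. Let $S$ consist of all selected actions. The color classes are disjoint, so every pair $\omega$ satisfies
$$\nu(S_\omega)<2\tau_j\le\rho R\tau_j\le\rho\,\nu(S).$$
Also $|S|\le Rt\le5e^{\ell+L/100}\le e^L\le k$. This is a forbidden balanced set. Hence $\Pr[Z\in\mathcal D_j]\ge1/2$ for every $j$.

By Eqs. 5 and 6, some $Z\in\bigcap_j\mathcal D_j$ has $s(Z)\ge d/12$. It contains at least $2^{d/12}-1$ nonzero actions. It also contains fewer than $Jt\le(d/50)e^{d/100}$ of them. These bounds contradict each other for large $d$.

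### C.3 The Case $L>d$

Now let $t=\lceil e^{2h}\rceil$.

**Claim.** For each $j$, there is a probability vector $\lambda_j$ on $\Omega$ such that fewer than $t$ actions $u\in W_j$ satisfy $\lambda_j(D(u))\le\rho/2$.

Suppose the claim fails for $j$. Let $\mathcal P$ be the compact convex set of distributions on $W_j$ that give each action probability at most $1/t$. For each probability vector $\lambda$, the uniform distribution on $t$ suitable actions is a member $\theta$ of $\mathcal P$ with $\mathbb E_\theta\lambda(D(u))\le\rho/2$. By the minimax theorem, a single $\theta\in\mathcal P$ satisfies
$$\Pr_{u\sim\theta}[\omega\in D(u)]\le\rho/2\qquad\text{for all }\omega.$$

Form $S$ by including each $u\in W_j$ independently with probability $\theta(u)e^h\tau_j/\nu(u)$. This probability is at most $e^{2h}/t\le1$. We have
$$\mathbb E\nu(S)=e^h\tau_j,\qquad\mathbb E\nu(S_\omega)\le\tfrac12\rho e^h\tau_j,\qquad\mathbb E|S|\le e^{2h}.$$
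Every weight in $W_j$ is at most $\tau_j$, so $\nu(S)$ and each $\nu(S_\omega)$ have variance at most $e^h\tau_j^2$. The inequalities of Chebyshev and Markov give
$$\Pr\big[\nu(S)<\tfrac34e^h\tau_j\big]\le16e^{-h},\qquad\Pr\big[\nu(S_\omega)>\tfrac34\rho e^h\tau_j\big]\le16e^{2\ell-h},\qquad\Pr[|S|>k]\le e^{2h-L}.$$
There are at most $ne^\ell$ pairs. Since $3\ell\le h/2$, $h>d/100$ and $n\le d^2$, these probabilities sum to at most
$$32ne^{3\ell-h}+e^{2h-L}\le32d^2e^{-d/200}+e^{-0.98d}<1.$$
So some outcome $S$ is balanced and has size at most $k$. This contradiction proves the claim.

Let $\mathcal D_j=\{Z:\lambda_j(Z)\le\rho/2\}$. Since $\mathbb E\lambda_j(Z)=\sigma\le\rho/4$, Markov's inequality gives $\Pr[Z\in\mathcal D_j]\ge1/2$.

Let $u(Z)$ be the joint action in which each agent plays its smallest action listed in $Z$, or $0$ if none is listed. Suppose $Z\in\bigcap_j\mathcal D_j$ and $s(Z)\ge d/12$. Then $u(Z)$ has at least $d/12$ deviations. By the claim, it lies in a fixed list of fewer than $Jt$ actions. Each action with at least $d/12$ deviations equals $u(Z)$ with probability at most $\sigma^{d/12}\le e^{-d\ell/12}$.

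We have $t\le2e^{d\ell/50}$ and $\ell\ge\ln2$. Eqs. 5 and 6 now give
$$e^{-d/144}\le e^{-d/48}+Jte^{-d\ell/12}\le e^{-d/48}+de^{-d/25},$$
which is false for large $d$. ∎

## D. Proof of Lemma 3

In this appendix, $R=\lceil1/\rho\rceil\ge m$. The claimed constant $(m-1)/(R-1)$ is at most $1$, so we may assume $\Lambda\le n\ln k$. Put
$$E=\frac k{2^{R+5}R^2},\qquad H=\ln E,\qquad K=(m-1)\lceil\log_2(nk^5)\rceil .$$
Then $H=(1-o(1))\ln k$ and $K=o(n)$. We take $k$ large enough that $E>1$.

The idea is that $R$ groups of actions with disjoint deviations and equal total weights form a balanced set. The totals can only be made nearly equal, which is not enough when $1/\rho$ is an integer. One further group will absorb the error.

### D.1 Actions of Nearly Equal Weight

Every $K$-subset $T$ of $\Omega$ involves at least $K/(m-1)$ agents, so it contains at least $nk^5-1$ nonzero actions. Cover $[-\Lambda,0]$ by at most $nk^3$ intervals of length $k^{-2}$. Some $k$ of these actions have $\ln\nu$ in the same interval.

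Fix such $k$ actions for each $T$, and let $w(T)$ be their smallest weight. Any $a$ of them have total weight between $a\,w(T)$ and $a\,w(T)(1+2/k^2)$.

### D.2 A Constraint on $R+1$ Disjoint Sets

Let $T_0,\dots,T_R$ be pairwise disjoint $K$-sets, ordered so that $w_j=w(T_j)$ is non-decreasing. Write $x_j=\ln w_j$. We claim that
$$x_R-x_1+\sum_{j=1}^{R-1}(x_j-x_0-H)_+\ \ge\ H.\tag{7}$$

Suppose not. Then the product $P=\prod_{j=1}^{R-1}\max\{1,w_j/(Ew_0)\}$ satisfies $Pw_R<Ew_1$, and in particular $P<E$. Put $\beta=\min\{Ew_0,w_R\}$. Then $w_0\le\beta$. Also $w_1\le E\beta$, because $w_1/(Ew_0)\le P$ and $w_1\le w_R$.

For $1\le j<R$, let $N_j=\lceil w_j/\beta\rceil$, so that $\prod_jN_j\le2^RP$. Divide the torus of dimension $R-1$ into boxes with side lengths $1/N_j$. Among the multiples $0,1,\dots,\prod_jN_j$ of the vector $(10Rw_R/w_j)_{1\le j<R}$, two lie in the same box. Their difference gives an integer $1\le r\le2^RP$ and integers $a_1,\dots,a_{R-1}$ such that
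$$|a_jw_j-V|\le\beta,\qquad\text{where }V=10Rrw_R .$$
The same inequality holds for $j=R$ with $a_R=10Rr$. Moreover,
$$10R\beta\le V\le10R\,2^REw_1\le10R\,2^RE^2\beta\le k^2\beta/4 .$$
It follows that $1\le a_j\le2V/w_1\le20R\,2^RE$.

For each $1\le j\le R$, take $a_j$ of the actions fixed for $T_j$. Their total weight exceeds $a_jw_j$ by at most $4V/k^2\le\beta$, so it lies in $[V-\beta,V+2\beta]$.

From $T_0$, take $\lceil3R\beta/w_0\rceil\le4RE$ of the fixed actions. Their total weight is at least $3R\beta$ and at most $2(3R+1)\beta\le V$.

The resulting set $S$ has at most $20R^22^RE+4RE\le k$ members. Its weight satisfies
$$\nu(S)\ge R(V-\beta)+3R\beta=R(V+2\beta).$$
Each pair lies in at most one $T_j$, so $\nu(S_\omega)\le V+2\beta\le\nu(S)/R\le\rho\,\nu(S)$. Thus $S$ is balanced, a contradiction. This proves Eq. 7.

### D.3 A Constraint on Many Disjoint Sets

Fix an integer $M\ge R$. Let $T_0,\dots,T_M$ be pairwise disjoint $K$-sets, ordered so that $x_j=\ln w(T_j)$ is non-decreasing. We show that
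$$x_M-x_0\ \ge\ h:=\frac{(M-R+1)H}{R-1}.\tag{8}$$

Set $x_b=x_0$ for $b<0$, and put $s_b=x_b-x_{b-R+1}$ for $1\le b\le M$. Each consecutive difference occurs in at most $R-1$ of the $s_b$. Hence $\sum_bs_b\le(R-1)(x_M-x_0)$.

Call $t\in\{0,\dots,M-R\}$ *deficient* if $s_{t+R}<H$. For deficient $t$, Eq. 7 applied to $T_t,\dots,T_{t+R}$ gives
$$H-s_{t+R}\le\sum_{b=t+1}^{t+R-1}(x_b-x_t-H)_+ .$$
The term indexed by $b$ is at most $(s_b-H)_+$. If it is positive, then $x_b-x_t>H$, while $x_b-x_{t+1}\le s_{t+R}<H$. So $t$ is the largest index with $x_b-x_t>H$.

Consequently each $b$ contributes for at most one deficient $t$. Summing over deficient $t$ yields
$$\sum_{b=R}^M(H-s_b)_+\le\sum_{b=1}^M(s_b-H)_+ .$$
Since $(H-s_b)_+\le H$ for $b<R$, we obtain $\sum_{b=1}^M(s_b-H)\ge-(R-1)H$. Together with the bound on $\sum_bs_b$, this gives Eq. 8.

### D.4 The Kneser Coloring

We use Theorem 1.1 of Alon, Frankl and Lovász (1986):

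> If the $K$-subsets of a set of size at least $(J-1)M+(M+1)K$ are colored with $J$ colors, then some $M+1$ pairwise disjoint subsets have the same color.

Color each $K$-subset $T$ of $\Omega$ by $\lfloor-\ln w(T)/h\rfloor$. This uses at most $J=\lfloor\Lambda/h\rfloor+1$ colors. By Eq. 8, no $M+1$ pairwise disjoint sets share a color. Therefore
$$n(m-1)<\frac{\Lambda M}h+(M+1)K .$$
For fixed $M$, this gives
$$\Lambda\ge\Big(1-\frac{R-1}M-o(1)\Big)\frac{m-1}{R-1}\,n\ln k .$$
Since $M$ is arbitrary, the lemma follows. ∎

## E. STNs under Layered Target Shaping

Call $\pi(u)y(u)$ the *mass* of $u$. Averaging Eq. 1 over $i\in I$ and $a\ne0$ gives
$$\overline\Delta_I=\frac1{pq}\sum_u\pi(u)y(u)\big(f_I(u)-p\big).\tag{9}$$

**Proof of Lemma 4.** The optimal node is an STN by Section 4.1. Consider a node with between $1$ and $k$ superior actions. Let $F_j$ be the last class containing one, and let $I$ be its set of agents.

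The superior members of $F_j$ contribute at least $\mu_j\delta p=2pM_{j-1}$ to the sum in Eq. 9. The remaining mass is at most $M_{j-1}$, so it contributes at least $-pM_{j-1}$. Hence some gap is strictly positive. ∎

**Proof of Theorem 1.** Lemma 1 gives the lower bound $(n-1)\ell$. If $dL<C_0n\ell$, this is already at least $dL/(2C_0)$. Otherwise Lemmas 1 and 2 give the lower bound $dL/20000$.

For the upper bound, first suppose $p\ge1/2$. Classify actions by their first deviating agent $i$, and use $I=\{i\}$ and $\delta=q$. Lemma 4 applies because $(1+q)p\le1$. We have $q\ge1/m$, $n\le2d$ and $\ln m\le\ell$. So the sum in Eq. 3 is at most
$$n\ln(3m)+n\min\{\ln k,n\ln m\}\le n\ln(3m)+4dL .$$

Now suppose $p<1/2$, and take $\delta=1$. Put the actions with at least $2d$ deviations into one class, with $I$ the set of all agents. This class adds at most $\ln(3m^n)$ to Eq. 3.

Split the agents into at most $\min\{n,4d+1\}$ blocks of size at most $\lfloor1/(2p)\rfloor$. Classify each remaining action by the first block $I$ in which it deviates. Then $f_I\ge2p$ on that class, so Lemma 4 applies.

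Each remaining action has $\pi(u)\ge\rho^{2d}q^n\ge e^{-2d\ell-2d}\ge e^{-5d\ell}$. There are thus at most $e^{5d\ell}$ such actions, and $\ln k_j\le5L$ for their classes. The sum in Eq. 3 is at most
$$\ln(3m^n)+n\ln3+5(4d+1)L .$$
Finally, $L\le d\ell\le n\epsilon\ln(m/\epsilon)\le n(\ln m+1)$. So this sum is $O(n\ln m+dL)$. ∎

**Proof of Theorem 2.** Lemmas 1 and 3 give the lower bound. For the upper bound, let $B=\lceil1/p\rceil-1$, so that $B\ge1$ and $Bp<1$. Split the agents into $\lceil n/B\rceil$ blocks of size at most $B$, and classify each action by the first block in which it deviates. Lemma 4 applies with $\delta=\min\{1,1/(Bp)-1\}$. By Eq. 3,
$$\ln(1/\gamma_k)\le n\ell+\lceil n/B\rceil\ln(1+2k/\delta)=(1/B+o(1))\,n\ln k .$$

The lower constant exceeds $p$ because $\lceil1/\rho\rceil-1<1/\rho$. The upper constant is at most $2p$ because $B\ge\max\{1,1/p-1\}$. For $m=2$ they coincide since $p=\rho$. For $\epsilon=1$ both equal $1$. ∎

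**Proof of Corollary 1.** With $\epsilon=1/(z\ln z)$, we have $\ell=(1+o(1))\ln z$ and $d\le n/(z\ln z)$. If $z=\ln k$, then $dL\le d\ln k=o(n)$. If $z=\sqrt n$, then $dL\le d^2\ell=o(n)$. Theorem 1 gives $\ln(1/\gamma_k)\le(1+o(1))n\ln z$.

Conversely, if $\epsilon\le(\ln z)^2/z$, then $(n-1)\ell\ge(1-o(1))n\ln z$. Otherwise $d\ge n(\ln z)^2/(2z)$. Since $\ln k\ge z$ and $n\ge z^2$, both $d\ln k$ and $d^2\ell$ are then at least a constant times $n(\ln z)^2$. Theorem 1 gives the required lower bound in both cases. ∎

## F. Proof of Theorem 3

Both constructions use the layered target with $k=m^n$ and $\delta=\rho$. At a non-optimal node, let $F_j$ be the last class containing a superior action.

If some superior member of $F_j$ has $u_i=a$, then $\mathbb E_\pi[y\mid u_i=a]\ge\mu_j$. Otherwise this conditional mean is at most $M_{j-1}/\rho=\mu_j/2$. Hence:

$$\text{each agent moves to an action that it plays in some superior member of }F_j.\tag{10}$$

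### F.1 Convergence

Let $F_i$ consist of the actions whose first deviating agent is $i$. Then $|F_i|=(m-1)m^{n-i}$, so $1+2|F_i|/\rho\le2m^{n-i+1}/\rho$. Eq. 3 and $\ln2\le\ell$ give the stated margin.

An *$i$-cell* is the set of joint actions with given first $i$ coordinates. We prove by downward induction on $i$ that, from any node, the path reaches a maximizer of $\mathcal Q$ on that node's $i$-cell without leaving the cell. This is trivial for $i=n$.

Assume it for $i$, and start in an $(i-1)$-cell $A$. The path reaches a maximizer $g$ of its current $i$-cell. If $g$ does not maximize $\mathcal Q$ on $A$, then $F_i$ is the last class containing an action superior to $g$. By Eq. 10, the next node lies in $A$, in an $i$-cell with a strictly larger maximum. Since $A$ has only $m$ such cells, repeating this step reaches a maximizer on $A$.

The case $i=0$ gives convergence. A convergent rule has no non-optimal STN, so Theorem 1 gives optimality of the order $n^2$.

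### F.2 Strict Improvement

For the upper bound, make every class a single action. By Eq. 10, the next node is superior, and each agent's choice wins by at least $\mu_j/2\ge\mu_0$. At the optimal node it wins by $\mu_0/q$. Eq. 3 gives
$$\ln(1/\mu_0)\le n\ell+m^n\ln(1+2/\rho)\le4m^n\ell .$$

For the lower bound, use the $2^{m^n-1}$ games $G_S$ of Appendix B. Eq. 4 does not require monotonicity. It shows that the gap vector $\Delta^S\in[-1,1]^{n(m-1)}$ is an affine function of the indicator of $S$.

Since $\gamma\le1$, we can cover $[-1,1]$ by at most $5/\gamma$ half-open intervals of length $\gamma/2$. Suppose $(5/\gamma)^{n(m-1)}<2^{m^n-1}$. Then two different sets $S,S'$ have gap vectors that differ by less than $\gamma/2$ in every coordinate. Removing their common elements preserves this difference, so we may assume they are disjoint.

Each agent's choice wins by $\gamma$, so node $0$ has the same successor in $G_S$ and $G_{S'}$. This successor lies in $S$, or equals $0$ if $S$ is empty, and the same holds for $S'$. That is impossible for two different disjoint sets. ∎

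## G. Discussions

### G.1 Precision of the Targets

Fix $m$ and $\epsilon$. Suppose a monotone rule makes the optimal node the unique STN in every game, and all its targets are multiples of $2^{-b}$. The argument of Appendix B gives $\nu(u)>0$, and hence $\nu(u)\ge\eta_12^{-b}$. So $\nu$ is an $(m^n,\Lambda)$-weighting with $\Lambda=(n-1)\ell+b\ln2$. By Lemma 2, $b$ must grow at least quadratically in $n$.

### G.2 Why the Assumptions on the Rule Are Needed

*Monotonicity.* Give inferior actions the target $1/2$ and the greedy action the target $1/2+\rho^n/(4\eta_2)$. Give a superior action the target $1$ if agent 1 deviates in it, and $0$ otherwise. Subtracting $1/2$ from all targets leaves the gaps unchanged. In Eq. 9 with $I=\{1\}$, the greedy action then contributes $-\rho^n/4$ to $\overline\Delta_I$, and each superior action contributes at least $\rho^n/2$. So the optimal node is the unique STN, with margin $\rho^n/4$. This rule avoids Theorem 1 by ranking some superior actions below inferior ones.

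*Sample-wise targets.* Suppose a procedure compares the superior actions, selects one, and treats the rest as inferior. The three-valued target of Proposition 1 then leaves a unique STN in every game, with margin arbitrarily close to $\eta_1$. For fixed $m$ and $\epsilon$, this selection step improves the exponent from $\Theta(n^2)$ to $\Theta(n)$. The superior buffer of Wan et al., with its batch size of one, makes a selection of this kind, although it acts through the loss weights.
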